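# Third-order error bounds for the midpoint method without a continuous second derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a semilocal convergence theorem for the midpoint method in Banach spaces. The Lipschitz condition on $F'$ is replaced by a centered condition and a Zygmund condition, and the convergence is Q-quadratic when $K\beta\eta\le 1/3$. If moreover $F'$ is pieced together from $N$ maps with bounded, Lipschitz derivatives, then all but at most $N-1$ steps are cubic, with an explicit constant independent of $N$. This gives a priori bounds of R-order three, although $F''$ may be discontinuous or fail to exist at the solution. The number $N-1$ and the exponents in these bounds are optimal. For a Lipschitz derivative, we also characterize the simple zeros at which the method has a given order in $(2,3]$, and we show that the order exceeds two at simple zeros of semialgebraic systems.

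*AMS classification:* 65J15; 47J25

*Keywords:* Midpoint method; Semilocal convergence; Piecewise smooth derivative; Zygmund condition; R-order

## 1. Introduction

Let $X,Y$ be real Banach spaces, $\Omega\subseteq X$ an open convex set, and $F:\Omega\to Y$ a continuously Fréchet differentiable operator. The midpoint method for $F(x)=0$ is

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad z_n=\tfrac12(x_n+y_n),\qquad x_{n+1}=x_n-F'(z_n)^{-1}F(x_n).\tag{1}$$

Chen and Argyros [4] proved a Kantorovich-type theorem, with order three, under the conditions

$$\|F''(x)\|\le L_1,\qquad \|F''(x)-F''(y)\|\le L_2\|x-y\|.\tag{2}$$

The later analyses [6] and [1] also concern twice differentiable operators. Ezquerro, Hernández and Salanova [5] required only

$$\|F'(x)-F'(y)\|\le K\|x-y\|.\tag{3}$$

They proved convergence for $K\beta\eta<0.310102\ldots$, where $\beta$ and $\eta$ bound $\|F'(x_0)^{-1}\|$ and $\|y_0-x_0\|$. The R-order they obtained is two.

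We improve their theorem in two ways (Theorem 2.1). First, (3) is replaced by two of its consequences, which allow $F'$ to be non-Lipschitz, and the range becomes $K\beta\eta\le1/3$. We do not claim that $1/3$ is optimal.

Second, and mainly, we recover order three when (2) holds only piecewise, as it does for equations built from $C^1$ splines or squared penalty terms. With $N$ pieces, at most $N-1$ steps fail to be cubic. Once the error is small, $n$ further steps raise it, after scaling, to the power
$$2^k3^{n-k},\qquad k=\min\{n,N-1\},$$
wherever the solution lies relative to the interfaces. This exponent is the $3^n$ of [4] when $N=1$ and the $2^n$ of [5] when $N>n$. Section 3 shows that it is attained for every $n$ and $N$, and treats derivatives that are not piecewise smooth. Section 4 contains two examples.

Several ideas come from elsewhere. Estimate [II] below uses the dyadic argument of Marchaud and Zygmund [13]; see [8] for Marchaud's theorem in Banach spaces. The starting point of [V] is a quantitative form of the strong semismoothness of piecewise smooth maps [7]. Newton's method has been studied for piecewise smooth equations [9] and for equations with semismooth Jacobians [11]. The two-step Newton method with a frozen derivative has order three under (3) alone [12], but it evaluates $F$ twice per step. We know of no earlier third-order bound for (1) that allows $F''$ to be discontinuous.

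Open and closed balls are written $B(x,r)$ and $\overline{B(x,r)}$.

## 2. A convergence theorem

Suppose that $\Gamma_0=F'(x_0)^{-1}$ exists at some $x_0\in\Omega$ and that, for positive constants $\beta,\eta,K$,

- (c₁) $\|\Gamma_0\|\le\beta$;
- (c₂) $\|\Gamma_0F(x_0)\|\le\eta$;
- (c₃) $\|F'(x)-F'(x_0)\|\le K\max\{\|x-x_0\|,\eta/2\}$ for $x\in\Omega$;
- (c₄) $\|F'(x+v)-2F'(x)+F'(x-v)\|\le2K\|v\|$ for $x\pm v\in\Omega$.

Condition (3) implies (c₃) and (c₄) with the same $K$. The third-order bounds use one more condition.

- (P) There are Fréchet differentiable maps $B_1,\dots,B_N:\Omega\to\mathscr L(X,Y)$ and constants $L_1>0$, $L_2\ge0$ such that, for all $x,y\in\Omega$ and all $i$,
$$F'(x)\in\{B_1(x),\dots,B_N(x)\},\qquad\|B_i'(x)\|\le L_1,\qquad\|B_i'(x)-B_i'(y)\|\le L_2\|x-y\|.$$

Nothing is assumed about the shape of the sets where $F'=B_i$.

For a zero $x^*$ of $F$, put $e_n=x_n-x^*$, $r_n=\|e_n\|$, $m_n=x^*+e_n/2$ and
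$$E(e)=F(x^*+e)-F(x^*)-F'(x^*+e/2)e .$$
Then $z_n-m_n=\frac12(y_n-x^*)$, and (1) gives

$$\begin{aligned}F'(x_n)(y_n-x^*)&=[F'(x_n)-F'(m_n)]e_n-E(e_n),\\ F'(z_n)e_{n+1}&=[F'(z_n)-F'(m_n)]e_n-E(e_n).\end{aligned}\tag{4}$$

By (c₄),

$$\|F(z+v)-F(z-v)-2F'(z)v\|=\Big\|\int_0^1[F'(z+tv)-2F'(z)+F'(z-tv)]v\,dt\Big\|\le K\|v\|^2 .\tag{5}$$

In particular, $\|E(e)\|\le K\|e\|^2/4$.

### 2.1. Second-order estimates

Let $a_0=K\beta\eta\le1/3$ and $\overline{B(x_0,\eta/a_0)}\subseteq\Omega$. Since (1) is affine invariant, we may replace $F$ by $\xi\mapsto K\beta\,\Gamma_0F(x_0+\xi/(K\beta))$. Thus, in this subsection,
$$x_0=0,\qquad F'(0)=I,\qquad K=\beta=1,\qquad\eta=a_0,\qquad\overline{B(0,1)}\subseteq\Omega .$$
By (c₃) and the Banach lemma,

$$\|F'(x)^{-1}\|\le20/9\qquad\text{if }\|x\|\le0.55.\tag{6}$$

**[I]** *$F$ has a zero $x^*$ with $\|x^*\|\le1.35a_0\le0.45$, and no other zero in $B(0,1.55)\cap\Omega$.*

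Let $T(x)=x-F(x)$ and $R=1.35a_0$. On $\overline{B(0,R)}$ we have $\|T'\|\le0.45$ and
$$\|T(x)\|\le a_0+\int_0^R\max\{t,a_0/2\}\,dt=a_0(1+1.03625a_0)\le R .$$
So $T$ has a fixed point $x^*$ in this ball. If $y^*\in B(0,1.55)\cap\Omega$, then by (c₃) the mean of $F'$ over $[x^*,y^*]$ differs from $I$ by less than $(0.45+1.55)/2=1$. This mean is therefore invertible, and $F(y^*)=0$ forces $y^*=x^*$.

**[II]** *If $\|u\|\le1/2$ and $\|v\|\le1/16$, then $\|F'(u+v)-F'(u)\|\le2.4\|v\|^{2/3}$.*

Let $r=\|v\|>0$ and choose $j\ge4$ with $2^{-j-1}<r\le2^{-j}$. Put $D_i=F'(u+2^iv)-F'(u)$ and $w=2^{j-1}v$, so that $\|w\|\le1/2$. By (c₄),
$$\|2^{-i}D_i-2^{-i-1}D_{i+1}\|\le r,\qquad0\le i\le j-2 .$$
By (c₃) and (c₄), the operator
$$2D_{j-1}=[F'(u+w)-F'(u-w)]+[F'(u+w)-2F'(u)+F'(u-w)]$$
has norm at most $1+4\|w\|$. Hence $\|D_0\|\le(j+1)r+2^{-j}$.

At the endpoints $r=2^{-i}$, $i\in\{j,j+1\}$, this affine function of $r$ equals $(i+2)2^{-i}$, and $i+2\le2.4\cdot2^{i/3}$ for $i\ge4$. The concavity of $r^{2/3}$ now gives [II].

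**[III]** *The point $x_1$ is defined, $\|x_1\|\le1.2a_0$, and $r_1\le a_0^2$.*

We have $\|y_0\|\le a_0$ and $\|F'(z_0)-I\|\le a_0/2\le1/6$. So $x_1=F'(z_0)^{-1}y_0$ has norm at most $1.2a_0$, and $x_1-y_0=[I-F'(z_0)]x_1$ has norm at most $0.6a_0^2$. Write
$$F(x_1)=[F(y_0)-F(0)-F'(z_0)y_0]+[F(x_1)-F(y_0)-F'(z_0)(x_1-y_0)].$$
Applying (5) to the first bracket and (c₃) to the second, we get
$$\|F(x_1)\|\le a_0^2/4+(1.1a_0+0.5a_0)\,0.6a_0^2\le0.57a_0^2 .$$
The mean of $F'$ over $[x^*,x_1]$ is within $1.275a_0\le0.425$ of $I$. Thus $r_1\le0.57a_0^2/0.575\le a_0^2$.

**[IV]** *If $\|x_n\|\le0.55$ and $r_n\le1/9$, then $y_n,z_n,x_{n+1}$ are defined and lie in $\overline{B(0,0.55)}$. Moreover, $\|y_n-x^*\|\le r_n$ and $r_{n+1}\le7r_n^2$.*

Here $\|m_n\|\le1/2$, so [II] applies with $u=m_n$. We use $2.4\cdot2^{-2/3}<1.52$, $r_n^{1/3}<0.481$ and $r_n^{1/9}<0.784$. By (4)–(6),
$$s:=\|y_n-x^*\|\le\tfrac{20}9\big(1.52r_n^{5/3}+\tfrac14r_n^2\big)\le3.65r_n^{5/3}\le0.85r_n<0.1 .$$
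Hence $\|y_n\|,\|z_n\|\le0.55$ and $\|z_n-m_n\|=s/2<1/16$. The second identity in (4) gives
$$r_{n+1}\le\tfrac{20}9\big(1.52s^{2/3}r_n+\tfrac14r_n^2\big)\le\tfrac{20}9\big(3.61r_n^{1/9}+\tfrac14\big)r_n^2\le7r_n^2<0.1 .$$
In particular, $\|x_{n+1}\|\le0.55$.

### 2.2. Third-order estimates

We return to the original variables and assume only (P) and $F(x^*)=0$.

By continuity, every $B_i$ that agrees with $F'$ at points arbitrarily close to $x$ also agrees with it at $x$. So $\|F'(y)-F'(x)\|\le L_1\|y-x\|$ for all $y$ near $x$. As $\Omega$ is convex, $F'$ is $L_1$-Lipschitz.

Define
$$\delta_i=\|B_i(x^*)-F'(x^*)\|,\qquad\delta(r)=\max\{\delta_i:\delta_i\le2L_1r\}\quad(r\ge0).$$
The maximum exists because some $\delta_i$ is zero. The function $\delta$ is nondecreasing, takes at most $N$ values, and satisfies $\delta(r)\le2L_1r$. If $F'(x)=B_i(x)$ at some $x$ with $\|x-x^*\|\le r$, then $\delta_i\le2L_1r$, and therefore $\delta_i\le\delta(r)$.

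**[V]** *If $x^*+e\in\Omega$ and $r=\|e\|$, then $\|E(e)\|\le\frac12\delta(r)r+\frac1{16}L_2r^3$.*

Write $e=rv$ with $r>0$, and let $\ell\in Y^*$ have norm one. For $0\le t\le r$ put
$$g(t)=\ell\big([F'(x^*+tv)-F'(x^*)]v\big),\qquad g_i(t)=\ell\big([B_i(x^*+tv)-F'(x^*)]v\big).$$
The sets $T_i=\{t:F'(x^*+tv)=B_i(x^*+tv)\}$ cover $[0,r]$, and each has at most countably many isolated points. Since $g$ is Lipschitz, almost every $t$ is both a point of differentiability of $g$ and a non-isolated point of some $T_i$. At such a point $g(t)=g_i(t)$ and $g'(t)=g_i'(t)$. Expanding $g_i(0)$ about $t$, we obtain
$$|g(t)-tg'(t)|\le|g_i(0)|+\tfrac12L_2t^2\le\delta(r)+\tfrac12L_2t^2 .$$
The function $\varphi(t)=g(t)/t$ is locally Lipschitz on $(0,r]$, and the last inequality says that $|\varphi'(t)|\le\delta(r)t^{-2}+L_2/2$ almost everywhere. Consequently
$$\begin{aligned}|\ell(E(e))|&=\Big|\int_0^rt\,[\varphi(t)-\varphi(r/2)]\,dt\Big|\\&\le\delta(r)\int_0^r\Big|1-\frac{2t}r\Big|dt+\frac{L_2}2\int_0^rt\Big|t-\frac r2\Big|dt=\frac{\delta(r)r}2+\frac{L_2r^3}{16}.\end{aligned}$$
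Taking the supremum over $\ell$ proves [V].

**[VI]** *Let $\{x_n\}$ be any sequence (1) with $x_n,z_n\in\Omega$ and $\|F'(x_n)^{-1}\|,\|F'(z_n)^{-1}\|\le b$ for all $n$. Put*

$$\lambda=\big(b^2L_1^2+bL_2/8\big)^{1/2}.\tag{7}$$

*Then $r_{n+1}\le\lambda^2r_n^3$ for all but at most $N-1$ indices $n$, and $r_{n+1}\le\lambda r_n^2$ at the remaining ones.*

Let $\theta_n=bL_1r_n$. The usual estimate for a Newton step gives $\|y_n-x^*\|\le\theta_nr_n/2$. So (4) yields
$$r_{n+1}\le\tfrac14\theta_n^2r_n+b\|E(e_n)\|.$$
Bounding $E$ first by (5), with $L_1$ in place of $K$, and then by [V], we find

$$r_{n+1}\le\tfrac14(\theta_n+\theta_n^2)r_n,\tag{8}$$

$$r_{n+1}\le\tfrac12\lambda^2r_n^3+\tfrac12b\,\delta(r_n)r_n.\tag{9}$$

Call $n$ *slow* if $r_{n+1}>\lambda^2r_n^3$. For a slow $n$ we have $r_{n+1}>\theta_n^2r_n$, so (8) forces $0<\theta_n<1/3$. Then (8) gives $r_{n+1}\le\theta_nr_n/3\le\lambda r_n^2$. By induction it also shows that the errors are nonincreasing from this index on.

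For a slow $n$, inequality (9) gives $r_{n+1}<b\,\delta(r_n)r_n$. Therefore
$$\delta(r_{n+1})\le2L_1r_{n+1}<2\theta_n\delta(r_n)\le\delta(r_n).$$
Thus $\delta(r_n)$ is nonincreasing from the first slow index on, and it drops strictly at every slow index. Since it takes at most $N$ values, there are at most $N-1$ slow indices. This proves [VI].

### 2.3. The main result

**Theorem 2.1.** *Let $F:\Omega\subseteq X\to Y$ be continuously Fréchet differentiable on an open convex set and satisfy* (c₁)–(c₄). *Assume that $a_0=K\beta\eta\le1/3$ and $\overline{B(x_0,\eta/a_0)}\subseteq\Omega$.*

(a) *The iteration (1) is well defined, and $x_n,y_n,z_n\in\overline{B(x_0,1.7\eta)}$. The sequence $\{x_n\}$ converges to a zero $x^*\in\overline{B(x_0,1.35\eta)}$, which is the only zero in $B(x_0,1.55\eta/a_0)\cap\Omega$. For $n\ge1$, the errors $r_n=\|x_n-x^*\|$ satisfy*

$$r_{n+1}\le7K\beta\,r_n^2,\qquad r_n\le\frac{(7a_0^2)^{2^{n-1}}}{7K\beta}.\tag{10}$$

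(b) *Suppose that* (P) *also holds, with no restriction on the size of $N,L_1,L_2$. Define $\lambda$ by (7) with $b=20\beta/9$. Then $r_{n+1}\le\lambda^2r_n^3$ for all but at most $N-1$ indices $n\ge0$. Whenever $\lambda r_j\le1$,*

$$\lambda r_{j+n}\le(\lambda r_j)^{2^k3^{n-k}},\qquad k=\min\{n,N-1\},\quad n\ge0.\tag{11}$$

*In particular, let $j\ge1$ be the least integer with $2\lambda(7a_0^2)^{2^{j-1}}\le7K\beta$. Then*

$$\|x_n-x^*\|\le\lambda^{-1}\,2^{-3^{\,n-j-N+1}},\qquad n\ge j+N-1,\tag{12}$$

*so the R-order is at least three.*

**Proof.** We first work in the normalization of Section 2.1. Existence and uniqueness are given by [I]. By [III], the hypotheses of [IV] hold for $n=1$. They persist because $7r_n^2\le\frac79r_n$. This gives (10) and convergence.

For $n\ge1$, the points $x_n,y_n,z_n$ lie within $r_1\le a_0/3$ of $x^*$, hence in $\overline{B(0,1.7a_0)}$. This ball also contains $y_0$ and $z_0$. Undoing the normalization proves (a).

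By (6), estimate [VI] applies with $b=20\beta/9$. Thus $\lambda r_{n+1}\le(\lambda r_n)^3$, except at no more than $N-1$ indices, where $\lambda r_{n+1}\le(\lambda r_n)^2$. This proves (11). For the stated $j$, (10) gives $\lambda r_j\le1/2$, and (12) follows. □

**Remarks.** (i) Part (a) contains Theorem 2.1 of [5]. Estimate [VI] does not use $a_0\le1/3$, so it can be combined with any other convergence criterion that bounds the inverses.

(ii) Suppose that $F=\sum_lF_l$ is a finite sum of $C^1$ operators, where $F_l$ satisfies (P) with $N_l$ pieces. Take $L_1$, $L_2$ and $\delta$ to be the sums of the corresponding quantities. Then [V] still holds, and $\delta$ takes at most $1+\sum_l(N_l-1)$ values. So there are at most $\sum_l(N_l-1)$ slow steps. For instance, $m$ squared penalties on affine constraints cost at most $m$ slow steps, although they may create $2^m$ pieces.

## 3. The order of convergence

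We first show that the count in Theorem 2.1(b) cannot be improved, even on the real line.

**Proposition 3.1.** *Fix $N\ge1$. For every small $\varepsilon>0$ there is a function $F:\mathbb R\to\mathbb R$ that satisfies (3),* (P) *and the hypotheses of Theorem 2.1, with $x_0=\varepsilon$, $x^*=0$, $K=L_1=2N$, $L_2=0$, $\beta=2$ and $\eta=2\varepsilon$, such that, for each fixed $n$ and as $\varepsilon\to0$,*
$$x_{n+1}\sim x_n^2/16\quad(n<N-1),\qquad x_{n+1}\sim x_n^3\quad(n\ge N-1).$$
*Hence the exponent in (11) is optimal for all $n$ and $N$. Moreover, the number $N-1$ cannot be lowered by replacing $\lambda$ with any other function of $N,K,\beta,L_1,L_2$.*

**Proof.** Put $s_1=\varepsilon/4$, $s_{j+1}=s_j^2/4$ and
$$F(t)=t+t^2-\sum_{j=1}^{N-1}(t-s_j)_+^2 .$$
The derivative is continuous and has $N$ affine pieces, with slopes of modulus at most $2N$. The stated hypotheses therefore hold for small $\varepsilon$. By (4), uniformly in $\varepsilon$,
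$$x_{n+1}=(1+O(|x_n|))\big(-E(x_n)+O(|x_n|^3)\big).$$

For $x>0$, the terms $t+t^2$ contribute nothing to $-E(x)$. A term $-(t-s)_+^2$ contributes $s^2$ if $0<s\le x/2$, and nothing if $s\ge x$. Hence $x_{j-1}\sim4s_j$ implies $x_j\sim s_j^2=4s_{j+1}$ for $j\le N-1$. Since $x_0=4s_1$, the first relation follows by induction.

From $x_{N-1}$ on, the iteration stays to the left of all breakpoints, where $F(t)=t+t^2$. There $y_n=x_n^2/(1+2x_n)$ and $x_{n+1}=x_ny_n/F'(z_n)\sim x_n^3$. □

Next we drop (P) and determine the simple zeros at which the method has a given order greater than two. Manton [10] gave a pointwise criterion of a similar kind for the quadratic convergence of Newton's method. Let $M(x)$ denote the result of one step of (1) from $x$.

**Theorem 3.2.** *Let $F(x^*)=0$, let $F'(x^*)$ be invertible, and let $F'$ be Lipschitz near $x^*$. For $2<q\le3$, the following are equivalent.*

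(a) *$\|M(x)-x^*\|=O(\|x-x^*\|^q)$ as $x\to x^*$.*

(b) *There are $C,\rho>0$ and, for each unit vector $v$, a vector $c(v)\in Y$ such that*
$$\|[F'(x^*+tv)-F'(x^*)]v-t\,c(v)\|\le Ct^{q-1},\qquad0<t\le\rho .$$

The map $c$ need not be quadratic, so (b) does not require $F''(x^*)$ to exist.

**Proof.** All estimates below are uniform in $v$. By (4), a step from $x=x^*+e$ with intermediate point $z$ satisfies

$$F'(z)(M(x)-x^*)=-E(e)+O(\|e\|^3).\tag{13}$$

Put $f(t)=F(x^*+tv)-tF'(x^*)v$. Then $E(tv)=f(t)-tf'(t/2)$, so (a) is equivalent to

$$f(t)-tf'(t/2)=O(t^q).\tag{14}$$

Condition (b) says that $f'(t)=tc(v)+O(t^{q-1})$, and integration gives (14).

Conversely, suppose that (14) holds on $(0,\rho]$. Put $p=q-2$, $g(t)=f(t)/t$ and $D=g'$. Since $f'(t)=O(t)$, the continuous function $D$ is bounded and $g(0+)=0$. Using $f'=g+tD$, we rewrite (14) at $2t$ as the renewal equation

$$D(t)=\int_1^2D(ts)\,ds+\epsilon(t),\qquad\epsilon(t)=O(t^p),\quad0<t\le\rho/2.\tag{15}$$

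As is usual for such equations, we integrate against the tail of the kernel:
$$J(t)=\int_1^2D(ts)\frac{2-s}s\,ds=\int_t^{2t}D(u)\Big(\frac2u-\frac1t\Big)du .$$
Differentiation gives $J'(t)=-\epsilon(t)/t$. Hence $J(t)=J_0+O(t^p)$ for some $J_0\in Y$.

Let $d=J_0/(2\ln2-1)$ and $W=D-d$. Then $W$ is bounded and satisfies (15), and
$$\int_1^2W(ts)\frac{2-s}s\,ds=O(t^p).$$
Subtracting twice this relation from the right side of (15), we obtain
$$W(t)=\int_1^2W(ts)\frac{3s-4}s\,ds+O(t^p).$$
Since $p\le1$,
$$\int_1^2s^{p-1}|3s-4|\,ds\le\int_1^2|3s-4|\,ds=\frac56 .$$
The finite number $S_\tau=\sup_{\tau\le t\le\rho}t^{-p}\|W(t)\|$ therefore satisfies $S_\tau\le\frac56S_\tau+C'$, with $C'$ independent of $\tau$. Here the range $t\ge\rho/2$ is covered by the boundedness of $W$.

Thus $D(t)=d+O(t^p)$. It follows that $g(t)=td+O(t^{p+1})$ and $f'(t)=2td+O(t^{q-1})$, which is (b). □

For semialgebraic systems, (3) alone gives an order greater than two, again with a bounded number of slow steps. We use the following standard facts [2].

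- Sets and functions defined by first-order formulas from semialgebraic data are semialgebraic.
- The fibres of a semialgebraic set have a bounded number of connected components.
- As $t\downarrow0$, a semialgebraic function of $t$ either vanishes identically or is asymptotic to $ct^\alpha$, with $c\ne0$ and $\alpha$ rational.

The use of such facts to control remainders follows [3].

**Theorem 3.3.** *Let $X=Y=\mathbb R^d$ be Euclidean, and let $F$ be semialgebraic and satisfy (3). Let $Q\subset\Omega$ be a closed ball on which $F'$ is invertible. There are $q>2$, $C,\rho>0$ and an integer $N_0$ with the following property. For every $u\in Q$ and $\|x_0-u\|\le\rho$, the midpoint sequence for $F(x)=F(u)$ converges to $u$, and*
$$\|x_{n+1}-u\|\le C\|x_n-u\|^q$$
*for all but at most $N_0$ indices $n$.*

**Proof.** For small $\rho<1$, the function
$$\sigma(u,r)=r^{-2}\max_{\|e\|=r}\|F(u+e)-F(u)-F'(u+e/2)e\|$$
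is continuous and semialgebraic on $Q\times(0,\rho]$, and $\sigma\le K/4$. Relation (13) holds uniformly for $u\in Q$. Writing $r_n=\|x_n-u\|$ and decreasing $\rho$, we get

$$r_{n+1}\le C_1\big(\sigma(u,r_n)+r_n\big)r_n^2\le r_n^{3/2}\qquad(0<r_n\le\rho).\tag{16}$$

In particular, $x_n\to u$.

Fix $u$. The quotients $[F'(u+tv)-F'(u)]/t$ are bounded and semialgebraic in $t$, so they converge as $t\downarrow0$. They are $K$-Lipschitz in $v$, so the convergence is uniform on the unit sphere. Hence $\sigma(u,r)\to0$ as $r\to0$.

The graph of $\sigma(u,\cdot)$ lies in the zero set of a nonzero polynomial whose degree is at most some $m$ independent of $u$. Indeed, take the polynomials defining the graph of $\sigma$, fix $u$, and multiply those that do not vanish identically. If $\sigma(u,r)\sim cr^\alpha$, then $\alpha>0$, and two monomials of this product must have the same order along the graph. So $\alpha\ge1/m$. In all cases, $\sigma(u,r)=O(r^{1/m})$ for each fixed $u$.

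Put $\gamma=1/(2m)$ and $S_u=\{r\in(0,\rho]:\sigma(u,r)\ge r^\gamma\}$. Each $S_u$ stays away from $0$ and consists of at most $N_1$ compact intervals, with $N_1$ independent of $u$.

Let $h(s)$ be the infimum of $s$ and of all $t\le s$ such that $[t,s]\subseteq S_u$ for some $u\in Q$. If $h(s)=0$, the compactness of $Q$ and the continuity of $\sigma$ would give a point $u$ with $(0,s]\subseteq S_u$, which is impossible. So $h$ is positive and semialgebraic. After decreasing $\rho$ again, $h(s)\ge s^\mu$ on $(0,\rho]$ for some $\mu\ge1$.

Every component of $S_u$ is now contained in an interval of the form $[s^\mu,s]$. By (16), it contains $r_n$ for at most $1+\log_{3/2}\mu$ indices $n$. When $r_n\notin S_u$, (16) gives $r_{n+1}\le2C_1r_n^{2+\gamma}$. This proves the theorem with $q=2+\gamma$. □

## 4. Examples

**Example 1.** On $\mathbb R^2$ with the maximum norm, let
$$F(x,y)=(4x+y|y|,\;4y-x|x|),\qquad F'(x,y)=\begin{pmatrix}4&2|y|\\-2|x|&4\end{pmatrix}.$$
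The second derivative does not exist at the zero $(0,0)$, so (2) fails. For $\mathbf x_0=(1/2,0)$, the best constants in (c₁), (c₂) and (3) are $\beta=5/16$, $\eta=1/2$ and $K=2$. Thus $a_0=0.3125$, which is outside the range of [5].

Theorem 2.1 applies, and (P) holds with $N=4$, $L_1=2$ and $L_2=0$. Here $\lambda=25/18$, and (11) with $j=0$ gives
$$\|\mathbf x_n\|\le\frac{18}{25}\Big(\frac{25}{36}\Big)^{8\cdot3^{n-3}},\qquad n\ge3 .$$

**Example 2.** On $\Omega=(-1,1)$, let $F(t)=t+\frac12t^2\ln|t|$, with $F(0)=0$, and take $x_0=0.1$. The derivative $F'(t)=1+t/2+t\ln|t|$ is not Lipschitz near the zero $0$, so (3) fails for every $K$.

The second difference of $F'$ equals $v\,\psi(t/v)$, where $\psi$ is odd, vanishes at infinity, and has $\psi'(s)=\ln(|s^2-1|/s^2)$. Hence $|\psi|\le\psi(1/\sqrt2)=\ln(3+2\sqrt2)<2$. Also, with $s=10t$,
$$\frac{F'(t)-F'(x_0)}{t-x_0}=\frac12-\ln10+\frac{s\ln|s|}{s-1},\qquad-\frac1e\le\frac{s\ln|s|}{s-1}\le1+\ln10 .$$
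So (c₁)–(c₄) hold with $K=2.2$, $\beta=1.22$ and $\eta=0.108$. Then $a_0<0.29$ and $\eta/a_0<0.38$, and Theorem 2.1(a) gives Q-quadratic convergence to $0$.

In fact, (4) and [II] give $x_{n+1}\sim(\frac14-\frac12\ln2)\,x_n^2$, so the order in part (a) is exact. By comparison, a Newton step sends $t$ to $t^2(1+\ln|t|)/(2F'(t))$, which is not $O(t^2)$.
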